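# Exponential float valves fill a branched gravity network within a factor *e* of the best schedule

Claude

*Autonomous unpublished manuscript*

**Abstract.** Design models for rural water schemes assume that all tanks are filled together at constant rates. On uneven terrain, a schedule that serves the tanks in turns can be faster by an arbitrarily large factor, but someone has to compute it and operate the valves. We ask how much of this gain survives if each inlet valve responds only to its own tank. We consider branched, gravity-fed networks with one source and headloss proportional to the α-th power of the flow. A tank needs its minimum pressure only while it receives water. We prove that if the headloss tolerated by each valve decays exponentially with the fraction of its tank's volume already delivered, then all tanks are filled within *e* ≈ 2.718 times the length of the best schedule. This holds for every layout, terrain and set of demands. For every α > 1, including the Hazen–Williams value, the factor *e* is exact, and every other continuously differentiable, non-increasing valve characteristic shared by all tanks has a strictly larger worst case. For plain on/off float valves we prove a bound that grows only as a power of the logarithm of the spread of the resistances.

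**Keywords.** Water distribution; supply scheduling; float valves; decentralized control; worst-case analysis.

## 1. Introduction

A rural piped water scheme usually has two levels. A primary network carries water from the source to elevated tanks, and secondary networks carry it from the tanks to the villages. The primary network is branched, and it runs for a limited number of hours, in which every tank has to receive its daily volume.

The design of these networks is well developed. Pipe sizing by Linear Programming is classical [1], and Hooda and Damani added the choice of tanks [2]. Hooda, Mahajan and Damani [3] tightened the resulting Integer Linear Program (ILP) until a network of 200 nodes could be solved in about a minute. In their ILP the flow in each primary link is a constant fixed by the demands and the supply hours. They point out that well-placed nodes take most of the water unless the flows are managed, and they name scheduling as a possible extension.

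Scheduling has mostly been treated as a central optimization problem. The methods include penalty-based search [4], mixed integer nonlinear programming [5] and formulations driven by measured flows [6]. They need a model of the whole network, or measurements on it, and a way of moving distant valves at the right times. Passive division of the flow by weirs at the junctions has also been proposed [7].

The closest earlier result is due to Kurian and Narasimhan [8]. For a class of branched networks of depth $m$, they showed that on/off valves, and also selfish operation, lose at most a factor $m^{1-1/\alpha}$ in time against the best continuous control. This factor grows with the network. We know of no earlier local rule with a guarantee independent of the network when $\alpha>1$.

In [3] a valve removes a head that is fixed by hand. We make one change: the head removed at a tank inlet depends on the fraction $f$ of its volume that the tank has received. Our question is which dependence is best, and how close it comes to a central schedule. Within the model of section 2, the answer is as follows.

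- Let $H$ be the head available at a tank when nothing flows. If its valve removes the head $H(1-e^{-\alpha f})$ and shuts at $f=1$, then every network is filled within $e$ times the optimal time (Proposition 5).
- For every $\alpha>1$ this factor is exact. Any other continuously differentiable, non-increasing characteristic used at all tanks has a strictly larger worst case (Proposition 6).
- For plain on/off floats, the depth in the bound of [8] can be replaced by a logarithm of the resistances, on any terrain (Proposition 3).

Penalizing a recipient exponentially in the used fraction of its budget is a familiar idea in online allocation [9]. Here the recipients interact through nonlinear hydraulics and the admissible flows form a non-convex set, and our proof is by a comparison principle.

Section 2 formulates the problem and examines steady supply. Sections 3 and 4 treat plain and exponential valves. Section 5 shows that no characteristic improves on the exponential one. Section 6 compares the models and draws a consequence for design, and section 7 concludes.

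## 2. Initial model (model 1)

### 2.1 Problem formulation

**Inputs**

- Network: a tree rooted at a source of constant head, with its pipes already chosen
- Tanks: location, elevation, height, minimum pressure and daily volume

**Output**

- The inflow of every tank over time

**Objective**

- Minimize the time at which all volumes have been delivered

**Constraints**

- A tank must have its minimum pressure whenever it receives water
- Water does not flow back out of a tank

We assume that the pipes run full and that flows adjust instantly. There are no pumps, no velocity limits and no further pressure requirements.

### 2.2 Model details

**Parameters**

- $\alpha\ge1$: headloss exponent, equal to 1.852 for the Hazen–Williams equation
- $\beta=\alpha/(\alpha-1)$: conjugate exponent, used when $\alpha>1$
- $r_i>0$: resistance of link $i$, so that a flow $Q$ loses the head $r_iQ^\alpha$
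- $P_v$: set of links between the source and node $v$
- $d_v>0$: volume required by tank $v$
- $H_v>0$: source head less the elevation, height and minimum pressure of tank $v$
- $h_v=H_v^{1/\alpha}$

**Variables**

- $q_v\ge0$: inflow of tank $v$, taken as 0 at nodes without a tank
- $Q_i$: flow in link $i$, the sum of $q_v$ over the nodes downstream of it

There is no tank at the source. The headloss up to node $v$, and its $\alpha$-th root, are

$$\ell_v(q)=\sum_{i\in P_v}r_iQ_i^\alpha,\qquad \|q\|_v=\ell_v(q)^{1/\alpha}.\tag{1}$$

The function $\|\cdot\|_v$ is positively homogeneous, and it is subadditive by Minkowski's inequality.

**Constraints**

A vector $q$ is *admissible* if

$$\|q\|_v\le h_v\quad\text{whenever } q_v>0.\tag{2}$$

A *schedule* is a finite list of phases. Phase $k$ has a duration $\tau_k>0$ and an admissible vector $q^k$, and $\sum_k\tau_kq^k=d$. Arbitrary throttling is therefore allowed. We write $T^*$ for the infimum of the length $\sum_k\tau_k$. Continuously varying flows do no better, because the admissible set is compact and a mean flow lies in its convex hull.

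For a set $B$ of phases we put

$$\tau(B)=\sum_{k\in B}\tau_k,\qquad V^B=\sum_{k\in B}\tau_kq^k.$$

Model 1 is steady supply, that is, a schedule with one phase. Its least length is

$$T_1=\max_v\ \|d\|_v/h_v.$$

Without pumps and valves, the pressure constraints of [3] on the primary network say that $T_1$ is at most the primary supply time $PH$.

**Proposition 1** *The ratio $T_1/T^*$ is unbounded, even with two tanks.*

*Proof* Take a path from the source through tank 1 to tank 2, with both resistances equal to 1. Let $h_1=d_1=L$ and $h_2=d_2=1$. Then $T_1\ge\|d\|_2\ge L+1$. Filling tank 1 alone takes time 1, and filling tank 2 alone takes time $2^{1/\alpha}$. Hence $T^*\le3$. □

A local rule that competes with $T^*$ must therefore discover for itself when the tanks should take turns.

## 3. Float valve improvement

### 3.1 Valve model

Let $f_v(s)$ be the fraction of $d_v$ delivered by time $s$. If the tank holds $d_v$, starts empty and is not drawn from while filling, a float measures $f_v$. Otherwise an inlet meter does.

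A *characteristic* is a continuously differentiable, non-increasing function $\psi:[0,1]\to(0,1]$. The valve of tank $v$ removes the head $H_v(1-\psi(f_v)^\alpha)$. It shuts at the time $c_v$ at which $f_v$ reaches 1. We call the tank *open* on $[0,c_v]$ and define its *threshold* by

$$z_v(s)=\begin{cases}h_v\,\psi(f_v(s)),&s\le c_v,\\ 0,&s>c_v.\end{cases}$$

Water enters a tank until the head left by its valve is used up. The flows are therefore the *equilibrium* for $z$, given by

$$q_v\ge0,\qquad \|q\|_v\ge z_v,\qquad \|q\|_v=z_v\ \text{ if } q_v>0,\tag{3}$$

and the tanks fill according to

$$\dot f_v=q_v/d_v,\qquad f_v(0)=0.\tag{4}$$

As is usual for pipe networks [10], (3) is the optimality condition of a convex program. It minimizes

$$\sum_i \frac{r_iQ_i^{\alpha+1}}{\alpha+1}-\sum_vz_v^\alpha q_v$$

over $q\ge0$. This function is strictly convex and coercive, so the equilibrium is unique and depends continuously on $z$. Peano's theorem then gives a solution of (4) from each shutting time to the next.

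We call any such solution a *run*, and our results hold for every run. While some tank is open, (3) keeps the total inflow above a positive constant, so a run ends in finite time. Its flows are admissible. At every $s>0$ the left derivative of $f_v$ is $q_v(s)/d_v$.

Let $\rho_\alpha(\psi)$ be the supremum of (length of the run)$/T^*$ over all networks and runs. We need the following form of the standard maximum principle.

**Proposition 2** *Let $p,q\ge0$ be vectors of inflows.*

*(a) If $\ell_u(q)>\ell_u(p)$ at some node $u$, then some tank $v$ has $\ell_v(q)>\ell_v(p)$ and $q_v>p_v$.*

*(b) Let $q$ be the equilibrium for $z$. If $\|p\|_u\ge z_u$ at every tank $u$, with equality at tank $v$, then $q_v\ge p_v$.*

*Proof* Put $\Delta_u=\ell_u(q)-\ell_u(p)$, which is 0 at the source. Suppose that a node $v$ other than the source maximizes $\Delta$. The link into $v$ then carries at least as much under $q$ as under $p$, and each link out of $v$ carries at most as much. Hence $q_v\ge p_v$. The inequality is strict if $\Delta$ is smaller at the parent of $v$.

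For (a), take a maximizer nearest to the source.

For (b), suppose that $\Delta$ is positive somewhere. By (a), some tank $u$ has $q_u>0$ and $\|q\|_u>\|p\|_u\ge z_u$, contrary to (3). So $\Delta\le0$. Since $\|q\|_v\ge z_v=\|p\|_v$, the node $v$ is a maximizer, and $q_v\ge p_v$. □

### 3.2 Plain valves (model 2)

Model 2 takes $\psi\equiv1$, so that each inlet stays fully open until its tank is full. For a given tank, number the links of its path $1,\dots,m$ from the source, and put $S_j=r_1+\dots+r_j$ and $S_0=0$. Let $\Gamma=1$ if $\alpha=1$, and otherwise let

$$\Gamma=\max_{\text{tanks}}\ \Big(\min\Big\{m,\ 1+\alpha^{-\beta}\ln\frac{S_m}{S_1}\Big\}\Big)^{1/\beta}.\tag{5}$$

The first term of the minimum gives the bound found in [8] for the class of networks studied there.

**Proposition 3** *Every run of model 2 ends by time $\Gamma T^*$.*

*Proof* We compare the network with a linear one. Give link $j$ the resistance $\bar r_j=S_j^{1/\alpha}-S_{j-1}^{1/\alpha}>0$, which depends only on the link. Put $\lambda_v(q)=\sum_{j\in P_v}\bar r_jQ_j$.

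**Claim 3.1** *At every tank, $\|q\|_v\le\lambda_v(q)\le\Gamma\|q\|_v$.*

*Proof* For $\alpha=1$ the three quantities are equal. Let $\alpha>1$ and put $Q_{m+1}=0$. The flows $Q_j$ do not increase along the path, so Minkowski's inequality gives

$$\|q\|_v\le\sum_j(Q_j-Q_{j+1})S_j^{1/\alpha}=\lambda_v(q).$$

Hölder's inequality gives $\lambda_v(q)\le(\sum_ja_j)^{1/\beta}\|q\|_v$, where $a_j=(\bar r_j/r_j^{1/\alpha})^\beta$. Each $a_j$ is at most 1. For $j\ge2$, Hölder's inequality applied to

$$\bar r_j=\int_{S_{j-1}}^{S_j}\alpha^{-1}x^{-1/\beta}\,dx$$

also gives $a_j\le\alpha^{-\beta}\ln(S_j/S_{j-1})$. Summing over $j$ yields both terms of (5). □

Fix a schedule of length $T$. Let $F(s)$ be the vector of volumes that the run has delivered by time $s$.

**Claim 3.2** *For every set $B$ of phases and every node $u$, $\lambda_u(V^B)\le\lambda_u(F(\Gamma\tau(B)))$.*

*Proof* We use induction on $|B|$, the empty set being trivial. Put $s=\Gamma\tau(B)$ and suppose that the claim fails for $B$. Proposition 2(a), applied to the linear network, gives a tank $v$ with

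$$\lambda_v(V^B)>\lambda_v(F(s)),\qquad V^B_v>F_v(s).$$

Then $F_v(s)<d_v$, so $v$ is open throughout $[0,s]$. By (3) and Claim 3.1, $\lambda_v(F)$ grows at rate at least $h_v$ on this interval. Also, some $k\in B$ has $q^k_v>0$, so $\lambda_v(q^k)\le\Gamma h_v$. Using the claim for $B\setminus\{k\}$,

$$\lambda_v(V^B)\le\lambda_v(F(s-\Gamma\tau_k))+\Gamma\tau_kh_v\le\lambda_v(F(s)),$$

a contradiction. □

Taking all phases gives $\lambda_v(d)\le\lambda_v(F(\Gamma T))$ for every $v$. Since $F\le d$, this forces $F(\Gamma T)=d$. □

Plain valves are thus optimal when the losses are linear. For $\alpha>1$ they have no uniform guarantee.

**Proposition 4** *For $\alpha>1$ and every $m$, there is a path of $m$ tanks with $\ln(S_m/S_1)\le\alpha m\ln2$ on which model 2 takes at least $\tfrac12m^{1/\beta}\,T^*$. Hence both terms of (5) have the right order.*

*Proof* Let the $j$-th tank have $h_j=1$ and $d_j=2^{-j}$, and let $r_j=2^{\alpha j}$. Then $S_m/S_1\le2^{\alpha m}$. By (3), no tank receives water while a tank upstream of it is open. The tanks therefore fill one by one, and tank $j$ takes time $d_jS_j^{1/\alpha}\ge1$. On the other hand, $T^*\le T_1\le2m^{1/\alpha}$. □

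## 4. Exponential valve improvement (model 3)

Propositions 1 and 4 show opposite failures. Steady supply shares the pipes when the tanks should take turns, and plain valves take turns when the tanks should share. Model 3 uses

$$\psi(f)=e^{-f}.$$

Tanks with very different available heads still take turns. Tanks with similar heads share, because a tank that gets ahead lowers its own threshold.

**Proposition 5** *For every $\alpha\ge1$ and every network of section 2, every run of model 3 ends by time $eT^*$.*

*Proof* Take any schedule and any $\varepsilon>0$. Lengthen all phases by the factor $1+\varepsilon$, so that they deliver $(1+\varepsilon)d$, and let $T$ be the new length. It suffices to show that $c_v<eT$ for every tank $v$.

For a tank $v$, a set $B$ of phases and $s\in[0,c_v]$, define

$$G_{v,B}(s)=e\,\big(T-\tau(B)\big)+\frac{\|V^B\|_v}{z_v(s)}-s.\tag{6}$$

These are finitely many continuous functions, each on a closed interval.

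**Claim 5.1** *If $k\notin B$ and $q^k_v>0$, then $G_{v,B\cup\{k\}}\le G_{v,B}$.*

*Proof* Adding $k$ lowers the first term of (6) by $e\tau_k$. By subadditivity and (2), it raises the second term by at most $\tau_kh_v/z_v(s)$. An open tank has $z_v(s)\ge h_v/e$, so this is at most $e\tau_k$. □

**Claim 5.2** *Every function $G_{v,B}$ is positive on $[0,c_v]$.*

*Proof* Suppose not. Let $s_0$ be the first time at which one of them, say $G_{v,B}$, is at most 0. By Claim 5.1 we may assume that $B$ contains every phase in which $v$ receives water. Then

$$V^B_v=(1+\varepsilon)d_v.$$

In particular $G_{v,B}(0)>0$, so $s_0>0$. By continuity and the choice of $s_0$, we have $G_{u,B}(s_0)\ge0$ for every tank $u$ open at $s_0$, with equality for $u=v$. Put

$$w=s_0-e\,(T-\tau(B))=\frac{\|V^B\|_v}{z_v(s_0)}>0,\qquad p=\frac{V^B}{w}.$$

The inequality $G_{u,B}(s_0)\ge0$ says that $\|p\|_u\ge z_u(s_0)$. The same holds at shut tanks, whose threshold is 0, and equality holds at $v$. Proposition 2(b) therefore gives

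$$q_v(s_0)\ge p_v=(1+\varepsilon)d_v/w.$$

Since $1/z_v=e^{f_v}/h_v$, the left derivative of $G_{v,B}$ at $s_0$ is

$$\frac{\|V^B\|_v}{z_v(s_0)}\cdot\frac{q_v(s_0)}{d_v}-1=\frac{w\,q_v(s_0)}{d_v}-1\ge\varepsilon.$$

So $G_{v,B}$ is negative just before $s_0$, contrary to the choice of $s_0$. □

Claim 5.2 with $B=\emptyset$ and $s=c_v$ reads $eT-c_v>0$. □

## 5. Tightness of model 3

We now show that the choice of characteristic cannot be improved.

**Proposition 6** *Let $\alpha>1$. Every characteristic $\psi$ has $\rho_\alpha(\psi)\ge e$, with equality if and only if $\psi(f)=e^{-f}$. The lower bound holds already on paths, and with $T^*$ replaced by $T_1$.*

The proof has three steps. We bound the time taken by a block of similar tanks. We then chain blocks so that each one delays the next. Finally we optimize the total delay over $\psi$. We use the notation

$$\kappa(f)=-\frac{\psi'(f)}{\psi(f)},\qquad U=\frac1{\psi(1)},\qquad k(t)=\min\{\kappa(f):1/\psi(f)\ge t\}\quad(0<t\le U).$$

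The function $k$ is non-negative and non-decreasing.

Consider a path with a tank at every node except the source, and index each link by its downstream tank. A *block* of size $N$ and weight $b$ consists of $N$ consecutive tanks that have a common value $h$ of $h_i$ and satisfy $r_id_i^\alpha=b/N$.

**Claim 6.1** *Let $K,\delta>0$, and let $\kappa\le K$ on $[\varphi,\varphi+\delta]\subseteq[0,1]$. Put $X=h\psi(\varphi)$. Suppose that at some moment all tanks of a block have $f_i\le\varphi$. Then the further time $\sigma$ that its last tank needs to reach $\varphi+\delta$ satisfies*

$$\sigma\ge\theta_N\,\frac{(\beta K\delta)^{1/\beta}\,b^{1/\alpha}}{KX},$$

*where $\theta_N$ depends only on $N,\alpha,K,\delta$ and tends to 1 as $N\to\infty$.*

*Proof* Number the tanks of the block $1,\dots,N$ in the direction of flow, and put $D=(b/N)^{1/\alpha}$. Since $Q_i\ge q_i$, the headloss on link $i$ satisfies

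$$\ell_i-\ell_{i-1}\ge(D\dot f_i)^\alpha.\tag{7}$$

If $f_i>f_{i-1}$, then $\|q\|_{i-1}\ge z_{i-1}\ge z_i$, and (3) and (7) give $q_i=0$. All tanks start at 0, so $f_1\ge\dots\ge f_N$ throughout the run.

Measure time from the given moment. Let $g_i$ be $f_i-\varphi$ truncated to $[0,\delta]$. Then $g_1\ge\dots\ge g_N$, and every $g_i$ has $g_i(0)=0$ and $g_i(\sigma)=\delta$.

Fix an integer $W$ with $0<W<N$. Consider the tanks $j,\dots,j+W$ and put $\Delta_j=g_j-g_{j+W}$. Call a tank *moving* if $q_i>0$ and $\varphi<f_i<\varphi+\delta$. At almost every time, $\dot g_i=0$ for the tanks that are not moving.

If some of these $W+1$ tanks are moving, let $u$ be the first and $v$ the last. By (3) and (7), we have $D\dot g_u\le z_u\le X$ and

$$\sum_{u<i\le v}(D\dot g_i)^\alpha\le\ell_v-\ell_u=h^\alpha\big(\psi(f_v)^\alpha-\psi(f_u)^\alpha\big)\le\alpha KX^\alpha\Delta_j.$$

Hölder's inequality now gives, at almost every time,

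$$\sum_{i=j}^{j+W}\dot g_i\le\frac XD\Big(1+W^{1/\beta}(\alpha K\Delta_j)^{1/\alpha}\Big).\tag{8}$$

We slide this window along the block at the speed $c=(N-W)/\sigma$. Define

$$Y(s)=\int_{cs}^{cs+W}g_{\lceil\xi\rceil}(s)\,d\xi,\qquad0\le s\le\sigma.$$

The function $Y$ is Lipschitz, with $Y(0)=0$ and $Y(\sigma)=W\delta$. For almost every $s$, with $j=\lceil cs\rceil$,

$$\dot Y\le\sum_{i=j}^{j+W}\dot g_i-c\,\Delta_j.$$

Put $y=c\int_0^\sigma\Delta_{\lceil cs\rceil}(s)\,ds\ge0$. Integrating, and using (8) and the concavity of $x^{1/\alpha}$, we get

$$W\delta+y\le\frac{\sigma X}D\left(1+W^{1/\beta}\Big(\frac{\alpha Ky}{N-W}\Big)^{1/\alpha}\right).$$

The left side is at least $W\delta$. By the weighted arithmetic–geometric mean inequality, it is also at least $(\beta W\delta)^{1/\beta}(\alpha y)^{1/\alpha}$. Dividing by it and substituting for $D$,

$$1\le\frac{\sigma X}{b^{1/\alpha}}\left(\frac{N^{1/\alpha}}{W\delta}+\frac{K^{1/\alpha}}{(\beta\delta)^{1/\beta}}\Big(\frac N{N-W}\Big)^{1/\alpha}\right).$$

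Since $\alpha>1$, we can take $W=\lfloor N^\gamma\rfloor$ with $1/\alpha<\gamma<1$. The bracket then tends to $K/(\beta K\delta)^{1/\beta}$, which proves the claim. □

**Claim 6.2** *The supremum over paths of (length of the run)$/T_1$ is at least $\int_0^U dt/k(t)$.*

*Proof* Fix $\eta>0$ and $0<t_*<U$. Choose $\delta_*\in(0,1)$ so that $1/\psi(1-\delta_*)\ge t_*$ and $\kappa$ varies by at most $\eta$ on every interval of length $\delta_*$. Take $0<\omega\le\beta\eta\delta_*$ and an integer $J\ge1$. Let $t_j=t_*e^{-(J-j)\omega}$ for $0\le j\le J$. For $1\le j\le J$ put

$$b_j=t_j-t_{j-1},\qquad X_j=t_j^{-1/\beta},\qquad K_j=k(t_j)+\eta,\qquad\delta_j=\frac\omega{\beta K_j}\le\delta_*.$$

Let $\varphi_j$ be the smaller of $1-\delta_*$ and a point attaining the minimum that defines $k(t_j)$. That point lies in $[\varphi_j,\varphi_j+\delta_*]$. Hence

$$\kappa\le K_j\ \text{ on }[\varphi_j,\varphi_j+\delta_j],\qquad1/\psi(\varphi_j)\ge t_j.\tag{9}$$

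*The network.* Place blocks $1,\dots,J$, each of size $N$, along a path starting at the source. Block $j$ has weight $b_j$ and $h=X_j/\psi(\varphi_j)$. The $i$-th tank of the whole path has $d_i=(\eta/(1+\eta))^i$. These choices determine the resistances.

*Steady supply.* The volume passing through link $i$ is at most $(1+\eta)d_i$. A tank $v$ of block $j$ therefore has

$$\|d\|_v\le(1+\eta)(b_1+\dots+b_j)^{1/\alpha}\le(1+\eta)\,t_j^{1/\alpha}.$$

By (9), $h_v\ge X_jt_j=t_j^{1/\alpha}$. Hence $T_1\le1+\eta$.

*The run.* Let $s_0=0$, and let $s_j$ be the first time at which the last tank of block $j$ reaches $\varphi_j+\delta_j$. For $j<J$, by (9), the threshold of that tank up to time $s_j$ is at least

$$X_je^{-K_j\delta_j}=X_je^{-\omega/\beta}=X_{j+1}.$$

By (3), a tank of block $j+1$ that receives water during $[0,s_j]$ has a threshold strictly above $X_{j+1}$, and so has $f<\varphi_{j+1}$. All tanks of block $j+1$ thus have $f\le\varphi_{j+1}$ at time $s_j$. The same is trivially true of block 1 at time $s_0$.

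Claim 6.1 and the inequality $\omega t_j\ge b_j$ now give, as $N\to\infty$,

$$s_j-s_{j-1}\ge(1-o(1))\,\frac{(\omega t_j)^{1/\beta}\,b_j^{1/\alpha}}{K_j}\ge(1-o(1))\,\frac{b_j}{K_j}.$$

The run lasts at least $s_J$, so the supremum is at least

$$\frac1{1+\eta}\sum_{j=1}^J\frac{t_j-t_{j-1}}{k(t_j)+\eta}.$$

Let $\omega\to0$ with $J\omega\to\infty$. The sum tends to $\int_0^{t_*}dt/(k(t)+\eta)$, since the integrand is bounded and monotone. Finally let $\eta\to0$ and $t_*\to U$, and use monotone convergence. □

**Claim 6.3** *We have $\int_0^Udt/k(t)\ge e$, with equality only for $\psi(f)=e^{-f}$.*

*Proof* For $t\le1$ we have $k(t)=\min\kappa$. If this minimum is 0, the integral is infinite. Otherwise $M=1/k$ is positive, bounded and non-increasing, and $M(1/\psi(f))\,\kappa(f)\ge1$ for every $f$. Integrate this over $f$ and substitute $t=1/\psi(f)$, so that $dt/t=\kappa\,df$. Since $\psi(0)\le1$,

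$$\int_1^UM(t)\,\frac{dt}t\ge1.\tag{10}$$

For $0<y<M(1)$, the set $\{t:M(t)>y\}$ is an interval with end points $0$ and $a(y)\ge1$. We have $a\ge e\ln a$, with equality only at $a=e$. Therefore

$$\int_0^UM\,dt=\int_0^{M(1)}a(y)\,dy\ \ge\ e\int_0^{M(1)}\ln a(y)\,dy=e\int_1^UM\,\frac{dt}t\ \ge\ e.$$

Suppose that equality holds throughout. Then $a(y)=e$ for almost every $y$. Small values of $y$ have $a(y)=U$, so $U=e$ and $M$ is constant on $(0,U)$. Equality in (10) makes this constant 1, so $\kappa\ge1$. But $\int_0^1\kappa\,df=\ln(\psi(0)U)\le1$. Hence $\kappa\equiv1$ and $\psi(0)=1$. □

Since $T^*\le T_1$, Claims 6.2 and 6.3 give $\rho_\alpha(\psi)\ge e$, strictly unless $\psi(f)=e^{-f}$. For that characteristic, Proposition 5 gives $\rho_\alpha(\psi)\le e$. This proves Proposition 6. □

## 6. Comparison of the models

Table 1 collects the results. Its entries are proved worst-case values and bounds; we report no simulations.

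**Table 1.** Worst-case ratio of the filling time to $T^*$.

| Operation | Data used to set a valve | $\alpha=1$ | $\alpha>1$ |
|---|---|---|---|
| Model 1, steady | the whole network | unbounded | unbounded |
| Model 2, plain | whether its tank is full | 1 | at most $\Gamma$; unbounded over all networks |
| Model 3, exponential | its own $H_v$ and $f_v$ | at most $e$ | exactly $e$ |
| Any other characteristic | its own $H_v$ and $f_v$ | not determined | more than $e$ |

For the Hazen–Williams exponent, the logarithmic bound in (5) is about $(1+0.262\ln(S_m/S_1))^{0.46}$. It is about 2.02 when $S_m/S_1=10^6$, and it is still below $e$ at $10^{12}$. Plain valves therefore have the better guarantee when the spread of resistances is moderate. The guarantee of model 3 is the best one that needs no knowledge of the network.

The loss in time can be exchanged for pipe size.

**Proposition 7** *Assume the Hazen–Williams equation, and suppose that some schedule fills the tanks of a network within $PH$ hours. If every diameter is multiplied by at least*

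$$\mu=e^{1.852/4.87}\approx1.463,$$

*with lengths and roughness unchanged, then model 3 fills the tanks within $PH$ hours. No characteristic gives this guarantee on all networks with a smaller factor.*

*Proof* The resistance of a pipe is proportional to its diameter raised to the power $-4.87$. Every resistance is therefore divided by at least $e^\alpha$. Each admissible vector stays admissible when multiplied by $e$, so the new network has $T^*\le PH/e$. Proposition 5 gives the first statement.

Multiplying all diameters by $\mu'<\mu$ speeds up every run by the factor $(\mu')^{4.87/1.852}<e$. By Proposition 6, this is not enough on some path with $T_1=PH$. □

## 7. Conclusion

We asked whether the tanks of a branched gravity network need a central schedule. The steady supply assumed in design models can be arbitrarily slower than the best schedule, and for $\alpha>1$ so can plain float valves. An exponential valve that sees only its own tank is always within a factor $e$. For $\alpha>1$ it is the unique best choice among smooth, non-increasing characteristics shared by all tanks. Under the Hazen–Williams equation, whatever a schedule achieves can be achieved unattended with pipes 47% wider.

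The proofs use the tree structure, and we do not know whether a constant factor holds for looped networks. It is also open whether valves with a clock, or with individually chosen characteristics, can improve on $e$.
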